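# From Convergence Back to Conflict: How Finite Differences Choose the Trade-off in Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods for multi-objective learning (MOL), such as SZMOD, feed finite differences of spacing $v$ to a dynamic weighting rule. Existing theory charges an $\mathcal O(v)$ error for this substitution. We ask which trade-off such a method selects, and answer exactly for multi-task least squares. However small $v$ is, the weights select the minimum-norm convex combination of the Hessian diagonals projected onto the Hessians' common kernel. Labels and initialization play no role. On generic overparameterized data, where one model fits every task, the loss of task $m$ after $T$ steps of size $\alpha$ is $(s_m+o(1))\alpha v^2T$ for an explicit $s_m\ge0$. A loss can therefore diverge while the Pareto stationarity error stays $\mathcal O(v)$. We prove this law for exact conflict-avoidant weights and for stochastic SZMOD with small steps. Least squares attains the worst growth rate among all smooth objectives, including its leading constant. Drift along the Pareto front also survives higher-order differences and strong convexity.

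## 1 Introduction

Multi-objective learning trains one model on several empirical losses,
$$\min_{x\in\mathbb R^d}F(x):=[f_1(x),\dots,f_M(x)].\tag{1}$$
The multiple-gradient descent algorithm (MGDA) follows the conflict-avoidant (CA) direction, and with a small step it increases no objective (Fliege & Svaiter, 2000; Désidéri, 2012). MGDA is known to favor tasks with small gradients (Liu et al., 2021), but it does not damage the others. Stochastic methods aim to approximate its direction (Chen et al., 2024; Huang & Chen, 2026).

Black-box variants replace gradients by function values (Ye et al., 2024; Liuzzi & Lucidi, 2025). The closest work is SZMOD (Anonymous), which inserts coordinate forward differences into the MoDo algorithm of Chen et al. (2024). Its bounds on stationarity and on the distance to the CA direction exceed the first-order bounds by $\mathcal O(v)$. Its authors warn that estimation errors also enter the weights, but their bounds do not say where the weights go.

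For one objective, small differencing errors (Berahas et al., 2022) keep the iterates near a stable minimizer (Farzin et al., 2026). Random-direction estimators can also move among minimizers toward flatter ones (Zhang et al., 2025). In both cases the loss stays small. This suggests that zeroth-order MOL should select nearly the same trade-off as first-order MOL. To our knowledge this has not been examined, and we show that it is false.

- **Weight selection.** In directions that no loss depends on, forward differences report a nonzero slope. These slopes alone determine the long-run weights (Theorem 1).
- **Loss growth.** Tasks excluded by this rule can diverge linearly, at a rate that we compute (Theorems 2 and 3). For two high-dimensional Gaussian tasks with $n$ examples each, divergence begins when their feature variances differ by a factor $1+2/n$ (Corollary 2).
- **Sharpness and persistence.** The worst rate over $L$-smooth objectives is asymptotically $\alpha v^2L^2d/16$ per step (Theorem 4). Neither another fixed difference rule nor strong convexity prevents drift in general (Theorem 5).

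We use two earlier ideas. Gradient descent on a convex function that is unbounded below approaches a minimum-norm slope (Pazy, 1971; Hirai & Sakabe, 2024), and Theorem 1 is a multi-objective counterpart of this fact. Our energy inequality adapts the analysis of Chen et al. (2024). All proofs are in the appendices.

## 2 Preliminaries

In this section we fix the model and define the quantities that govern the trade-off.

### 2.1 Notation

Let $S$ be a fixed dataset of size $n$. Unless stated otherwise,
$$f_{z,m}(x)=\tfrac12(\langle a_{z,m},x\rangle-y_{z,m})^2,\qquad f_m=\frac1n\sum_{z\in S}f_{z,m}.$$
Write $A_m=\nabla^2f_m$ and $L=\max_m\|A_m\|>0$. For $\lambda$ in the simplex $\Delta^M$, let $A_\lambda=\sum_m\lambda_mA_m$. Standard basis vectors are denoted $e_j$.

Throughout, $0<v\le1$. Positive constants $c,C$ may depend on $S$ and $x_0$, but not on $v$, the step sizes or the horizon.

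### 2.2 Zeroth-order gradient estimation

The coordinate estimator is
$$\hat\nabla f(x)=\sum_{j=1}^d\frac{f(x+ve_j)-f(x)}v\,e_j.\tag{2}$$
Let $\hat G_z(x)$ and $\hat G(x)$ have columns $\hat\nabla f_{z,m}(x)$ and $\hat\nabla f_m(x)$. Since the losses are quadratic,
$$\hat G(x)=\nabla F(x)+vD,\qquad D=[\delta_1,\dots,\delta_M],\qquad\delta_m=\tfrac12\operatorname{diag}(A_m)\in\mathbb R^d.$$

### 2.3 Problem setup

Let $\mathcal R$ be the span of all features, $P$ the orthogonal projection onto $\mathcal R$, and $Q=I-P$. Every loss depends only on $Px$, and every true gradient lies in $\mathcal R$.

**Definition 1** (Phantom gradients). *The phantom gradient of task $m$ is $b_m=Q\delta_m$. Put $B=[b_1,\dots,b_M]$ and*
$$\Lambda^\sharp=\arg\min_{\lambda\in\Delta^M}\|B\lambda\|,\qquad b^\sharp=B\lambda\ \ (\lambda\in\Lambda^\sharp),\qquad s_m=\langle b_m-b^\sharp,b^\sharp\rangle.$$

The vector $b^\sharp$ is the unique minimum-norm point of the convex hull of the $b_m$. Hence $s_m\ge0$, and $s_m>0$ forces $\lambda_m=0$ on $\Lambda^\sharp$.

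**Definition 2** (Exposed task). *Let $\mathcal R_{-m}$ be the span of the features of all tasks other than $m$. Task $m$ is exposed if $PD\lambda\notin\mathcal R_{-m}$ for every $\lambda\in\Lambda^\sharp$.*

Thus a task is exposed when its gradient is needed to cancel the part of the bias lying in $\mathcal R$.

**Excess.** For $g=\hat G(x)\lambda$ we have $Qg=vB\lambda$. We measure progress by
$$\eta(x,\lambda):=\frac{\|g\|^2}{v^2}-\|b^\sharp\|^2\ \ge\ \frac{\|Pg\|^2}{v^2}+\|B\lambda-b^\sharp\|^2,\tag{3}$$
where the inequality uses $\langle B\lambda-b^\sharp,b^\sharp\rangle\ge0$.

## 3 Two Algorithms for Black-Box MOL

We study SZMOD with estimator (2) in all three gradient evaluations, and the corresponding method with exact weights.

**Algorithm 1 (SZMOD).** Start from $x_0$ and $\lambda_0\in\Delta^M$. At step $t$, draw $z_1,z_2,z_3$ independently and uniformly from $S$, and set
$$\lambda_{t+1}=\Pi_{\Delta^M}\big(\lambda_t-\gamma\hat G_{z_1}(x_t)^\top\hat G_{z_2}(x_t)\lambda_t\big),\qquad x_{t+1}=x_t-\alpha\hat G_{z_3}(x_t)\lambda_{t+1}.$$
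The full-batch version replaces each $\hat G_z$ by $\hat G$.

**Algorithm 2 (ZO-MGDA).** Choose $\lambda_t\in\arg\min_{\lambda\in\Delta^M}\|\hat G(x_t)\lambda\|$ and set $x_{t+1}=x_t-\alpha\hat G(x_t)\lambda_t$.

For both algorithms write
$$g_t=\hat G(x_t)\lambda_t,\qquad\eta_t=\eta(x_t,\lambda_t),\qquad\theta_t=\alpha v^2t,\qquad\theta=\theta_T.$$
Limits for SZMOD are taken with $S$ and the initialization fixed, along any sequence of parameters $(\alpha,\gamma,v,T)$ satisfying
$$0<\alpha\le\gamma,\qquad\theta\to\infty,\qquad\zeta:=\gamma\theta\sqrt T\to0.\tag{4}$$

**Remark 1.** *Condition (4) holds for every fixed $v$ when $\alpha=\gamma=T^{-a}$ and $3/4<a<1$. It also allows $v\to0$.*

## 4 Weight Selection of SZMOD

In this section we identify the long-run weights. No assumption on the data is needed.

**Theorem 1** (Weight selection).

*(a) For ZO-MGDA with $\alpha\le1/L$ and $\theta\ge1$, we have $\eta_T\le C\theta^{-1/2}$. In particular, $\operatorname{dist}(\lambda_T,\Lambda^\sharp)\to0$ as $T\to\infty$.*

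*(b) For SZMOD under (4), with probability tending to one, $\frac1T\sum_{t<T}\eta_t\le C\theta^{-1/2}$.*

**Corollary 1** (The selected Pareto point). *Suppose every $A_m$ has range $\mathcal R$ and $\Lambda^\sharp=\{\lambda^\sharp\}$. Let $x^\sharp\in\mathcal R$ minimize $F(x)\lambda^\sharp$. From every initialization, ZO-MGDA with $\alpha\le1/L$ satisfies*
$$Px_t\to x^\sharp-vA_{\lambda^\sharp}^{+}D\lambda^\sharp.$$

**Remark 2.** *With exact gradients, every Pareto point is a fixed point of MGDA. In Corollary 1, any $v>0$ leaves only one limiting trade-off, so the limits $v\to0$ and $t\to\infty$ do not commute. For example, suppose $A_m=c_mA$ with distinct $c_m>0$ and $Q\operatorname{diag}(A)\neq0$. Then all weight goes to the task with the smallest $c_m$. If the features span $\mathbb R^d$, then $B=0$ and Theorem 1 places no restriction on the weights.*

## 5 Loss Growth of SZMOD

We now determine what happens to each loss. For the stochastic result we use the following assumption.

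**Assumption 1.** *The $nM$ features are linearly independent, $\Lambda^\sharp=\{\lambda^\sharp\}$, and every task with $\lambda^\sharp_m=0$ is exposed.*

**Proposition 1.** *If $d\ge2nM$, Assumption 1 holds for Lebesgue-almost every choice of features.*

Under this assumption, one model has zero loss on all tasks, whatever the labels.

**Theorem 2** (Loss growth with exact weights). *Run ZO-MGDA on any dataset, with $\alpha\le1/L$ and $\theta\ge1$. Every task satisfies $f_m(x_T)\le s_m\theta+C\theta^{3/4}$, and every exposed task satisfies*
$$|f_m(x_T)-s_m\theta|\le C\theta^{3/4}.$$
*Under Assumption 1, tasks with $\lambda_m^\sharp>0$ have $f_m(x_T)\le Cv^2$ once $\theta\ge C$.*

**Theorem 3** (Loss growth of SZMOD). *Under Assumption 1 and (4), in probability,*
$$\lambda_T\to\lambda^\sharp,\qquad\frac{f_m(x_T)}{\alpha v^2T}\to s_m\quad\text{for every }m.$$
*Tasks with $\lambda_m^\sharp>0$ have $f_m(x_T)\le Cv^2$ with probability tending to one.*

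**Remark 3.** *Divergence requires both finite differences and dynamic weights. Start at a model that fits all tasks. With exact gradients, neither algorithm moves. With (2) and fixed positive weights, full-batch descent converges on $\mathcal R$ to a point $\mathcal O(v)$ away, where all losses are $\mathcal O(v^2)$.*

**Remark 4.** *The nonconvex schedule of Anonymous (Remark 4) has the scaling $\alpha=\gamma=c_1T^{-1/2}$ and $v=c_2T^{-1/4}$. Here $\theta=c_1c_2^2$ and $\zeta=c_1^2c_2^2$, so suitable constants make $\theta$ large and $\zeta$ small. For such constants and a fixed dataset, Theorem 3 gives $f_m(x_T)\ge s_m\theta/2$ with probability at least $0.99$ for all large $T$, although $v\to0$.*

Condition (4) ties the steps to the horizon. With fixed steps, the losses still reach a level that does not vanish with $v$.

**Proposition 2** (Fixed step sizes). *Suppose some exposed task has zero weight throughout $\Lambda^\sharp$. For any $\alpha\le1/L$, $\gamma>0$ and initialization, full-batch SZMOD satisfies*
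$$\limsup_{t\to\infty}\sum_mf_m(x_t)\ge\frac{1/\gamma-2v^2\|D\|_{\rm F}^2}{4L}.$$

## 6 Connection between Stationarity, Conflict Avoidance and Loss Growth

The usual criteria do not detect this growth. The stationarity error $\min_\lambda\|\nabla F(x_t)\lambda\|$ is at most $\|\nabla F(x_t)\lambda_t\|$. By the minimum-norm property, so is the distance from $-\nabla F(x_t)\lambda_t$ to the CA direction. Moreover,
$$\|\nabla F(x_t)\lambda_t\|=\|Pg_t-vPD\lambda_t\|\le v(\sqrt{\eta_t}+C).$$
Both criteria are therefore $\mathcal O(v)$ on average while a loss diverges. The next result shows that general smooth objectives cannot diverge essentially faster.

**Theorem 4** (Worst-case rate). *For arbitrary $L$-smooth objectives, convex or not, ZO-MGDA with $\alpha\le1/L$ satisfies*
$$f_m(x_T)-f_m(x_0)\le\frac{L^2d}{16(1-\alpha L/2)}\,\theta.$$
*For every $d\ge3$ there are two $L$-smooth least-squares objectives with a common minimizer such that, for all $v$, $\alpha\le1/L$ and $x_0$,*
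$$\lim_{T\to\infty}\frac{f_1(x_T)}{\theta}=\frac{L^2(d-2)}{16}.$$

**Other difference rules and strong convexity.** On quadratics, central differences remove the bias and a ridge penalty removes the kernel. Neither remedy works for general losses.

A *difference rule* replaces the quotient in (2) by a finite sum $v^{-1}\sum_kc_kf(x+\rho_kve_j)$, with distinct nodes $\rho_k$, $\sum c_k=0$ and $\sum c_k\rho_k=1$. Its order is the least $q\ge1$ with $\sum c_k\rho_k^{q+1}\ne0$. The order is finite because Vandermonde matrices are invertible. Consider, with an extra scalar coordinate $u$,
$$f_1(x,u)=3\varphi(x)+\tfrac12(u-1)^2,\qquad f_2(x,u)=\varphi(x)+\tfrac12(u+1)^2.\tag{5}$$

**Theorem 5** (Drift beyond least squares). *Let $\alpha\le1/30$ and $0<\gamma\le1/2$. In each case below, for all small $v$ there is an initial point with $F=(\frac12,\frac12)+\mathcal O(v)$ from which full-batch SZMOD, with any $\lambda_0$, satisfies*
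$$\lambda_t=(0,1)\quad\text{for all }t\ge C(\alpha^{-1}+\gamma^{-1})v^{-2q},$$
*and eventually $F=(2,0)+\mathcal O(v)$. Constants depend only on the rule.*

*(a) One fixed smooth convex $\varphi$ on $\mathbb R^2$ has this property for every difference rule.*

*(b) For rule (2), where $q=1$, there is such a $\varphi$, depending on $v$ but of fixed dimension, with $0.9I\preceq\nabla^2f_m\preceq3.3I$.*

## 7 Example: Gaussian Tasks

The rates $s_m$ are explicit for random features.

**Corollary 2.** *Let the features be independent, with $a_{z,m}\sim\mathcal N(0,\sigma_m^2I_d)$ and $0<\sigma_1\le\dots\le\sigma_M$. Fix $n,M$ and let $d\to\infty$.*

*(a) If $\sigma_2^2>(1+2/n)\sigma_1^2$, then $\lambda^\sharp=e_1$ with probability tending to one. For $m\ge2$, in probability,*
$$\frac{s_m}d\to\frac{\sigma_1^2}4\Big(\sigma_m^2-\big(1+\tfrac2n\big)\sigma_1^2\Big)>0.$$

*(b) If $M=2$ and $\sigma_2^2<(1+2/n)\sigma_1^2$, both entries of $\lambda^\sharp$ are positive with probability tending to one.*

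Assumption 1 holds almost surely here. In case (a), Theorems 2 and 3 show that the task with the smallest variance is learned and all other losses diverge. In case (b), both tasks are learned. With $n=200$, the threshold is a one-percent difference in variance.

## 8 Conclusion

In overparameterized least squares, the finite-difference bias determines the long-run trade-off, and $v$ sets the time scale on which this happens. Guarantees for black-box MOL should therefore control individual losses as well as stationarity. Our results concern training losses and fixed coordinate rules. We have not determined the exact long-run behavior of stochastic SZMOD outside regime (4).

## References

Anonymous. From conflicts to convergence: A zeroth-order method for multi-objective learning. Manuscript under review.

A. Berahas, L. Cao, K. Choromanski, K. Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Found. Comput. Math.*, 2022.

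L. Chen, H. Fernando, Y. Ying, T. Chen. Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance. *NeurIPS* 36, 2024.

J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.*, 2012.

A. A. Farzin, Y.-M. Pun, P. Braun, I. Shames. Spherical-design oracles for zeroth-order optimisation: Deterministic, variance-free gradient estimation. arXiv:2610.24373, 2026.

J. Fliege, B. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 2000.

H. Hirai, K. Sakabe. Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. *FOCS*, 2024.

C. Huang, L. Chen. Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update. arXiv:2607.15412, 2026.

L. Liu et al. Towards impartial multi-task learning. *ICLR*, 2021.

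G. Liuzzi, S. Lucidi. Worst-case complexity analysis of derivative-free methods for multi-objective optimization. arXiv:2505.17594, 2025.

A. Pazy. Asymptotic behavior of contractions in Hilbert space. *Israel J. Math.*, 1971.

F. Ye et al. Adaptive stochastic gradient algorithm for black-box multi-objective learning. *ICLR*, 2024.

L. Zhang et al. Zeroth-order optimization finds flat minima. *NeurIPS*, 2025.

## Appendix A: Two Lemmas

**Lemma 1** (Small excess). *As $\eta(x,\lambda)\to0$, we have $\operatorname{dist}(\lambda,\Lambda^\sharp)\to0$, uniformly in $x$ and $v$. There is $\bar\eta\in(0,1]$ such that $\eta(x,\lambda)\le\bar\eta$ implies the following.*

*(i) Every exposed task has $\lambda_m\|\nabla f_m(x)\|\ge cv$.*

*(ii) Under Assumption 1, $\|\hat G_z(x)\lambda\|\le Cv$ for all $z\in S$. If also $\lambda_m^\sharp>0$, then $\lambda_m\ge\lambda_m^\sharp/2$ and $f_m(x)\le Cv^2$.*

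*Proof.* The first claim follows from (3) and compactness of the simplex. For the rest, use
$$Pg=\sum_k\lambda_k\nabla f_k(x)+vPD\lambda,\qquad\|Pg\|\le v\sqrt\eta.\tag{6}$$
If $m$ is exposed, then $\operatorname{dist}(PD\lambda,\mathcal R_{-m})\ge2c$ on a neighborhood of the compact set $\Lambda^\sharp$. Projecting (6) onto $\mathcal R_{-m}^\perp$ gives $\lambda_m\|\nabla f_m\|\ge(2c-\sqrt\eta)v$. This proves (i).

For (ii), let $r_{z,m}=\langle a_{z,m},x\rangle-y_{z,m}$. By (6),
$$\Big\|\frac1n\sum_{z,m}\lambda_mr_{z,m}a_{z,m}\Big\|\le Cv.$$
Linear independence gives $\lambda_m|r_{z,m}|\le Cv$ for all $z,m$. Together with the first claim, this proves (ii). ∎

Define $h_m(x)=f_m(x)+v\langle P\delta_m,x\rangle$. Then
$$\nabla h_m=\hat\nabla f_m-vb_m,\qquad|h_m(x)-f_m(x)|\le C\|Px\|.$$

**Lemma 2** (Energy bound). *Suppose that at some time $t$, for every $m$,*
$$h_m(x_t)\le h_m(x_0)+2+\alpha\sum_{j<t}\Big(\langle vb_m-Qg_j,Qg_j\rangle-\tfrac12\|Pg_j\|^2\Big).\tag{7}$$
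*Then*
$$\|Px_t\|^2\le C(1+\theta_t),\qquad\alpha v^2\sum_{j<t}\eta_j\le C\sqrt{1+\theta_t}.\tag{8}$$

*Proof.* Each summand in (7) is at most $v^2\|b_m\|^2/4$. Since $\sum_mA_m$ is positive definite on $\mathcal R$, we have $\sum_mh_m(x)\ge c\|Px\|^2-C$. Summing (7) over $m$ gives the first bound.

Next average (7) with weights $\lambda\in\Lambda^\sharp$. The summand becomes
$$\langle vb^\sharp-Qg_j,Qg_j\rangle-\tfrac12\|Pg_j\|^2\le\tfrac12v^2\|b^\sharp\|^2-\tfrac12\|g_j\|^2=-\tfrac12v^2\eta_j.$$
The left side of the averaged inequality is at least $-C\|Px_t\|$, because the losses are nonnegative. The second bound follows. ∎

## Appendix B: Proofs for ZO-MGDA

**Proof of Theorem 1(a).** The minimum-norm property gives $\langle\hat\nabla f_m(x_t),g_t\rangle\ge\|g_t\|^2$, with equality if $\lambda_{t,m}>0$. Also,
$$h_m(x_{t+1})-h_m(x_t)=-\alpha\langle\hat\nabla f_m(x_t)-vb_m,g_t\rangle+\tfrac{\alpha^2}2g_t^\top A_mg_t.\tag{9}$$
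The last term lies in $[0,\frac\alpha2\|Pg_t\|^2]$. Hence (7) and (8) hold for all $t$. Moreover,
$$\|g_{t+1}\|\le\|\hat G(x_{t+1})\lambda_t\|=\|(I-\alpha A_{\lambda_t})g_t\|\le\|g_t\|.$$
Thus $\eta_t$ is nonincreasing, and (8) gives $\theta\eta_T\le C\sqrt{1+\theta}$. Lemma 1 gives the claim about $\lambda_T$. ∎

**Proof of Corollary 1.** Theorem 1(a) gives $\lambda_t\to\lambda^\sharp$ and
$$Pg_t=A_{\lambda_t}Px_t+\nabla F(0)\lambda_t+vPD\lambda_t\to0.$$
The matrices $A_\lambda$ are uniformly positive definite on $\mathcal R$. Solve for $Px_t$ and take the limit. ∎

**Proof of Theorem 2.** Since $Qg_t=vB\lambda_t$ and $B\lambda_t$ is bounded, (3) gives
$$\big|\langle vb_m-Qg_t,Qg_t\rangle-v^2s_m\big|\le Cv^2\sqrt{\eta_t}.$$
By (8) and Cauchy–Schwarz, $\alpha v^2\sum_{t<T}\sqrt{\eta_t}\le C\theta^{3/4}$. Also $|h_m(x_T)-f_m(x_T)|\le C\sqrt\theta$. The upper bound now follows from (7).

Let $m$ be exposed, and let $t_1$ be the first time with $\eta_t\le\bar\eta$. Theorem 1(a) gives $\theta_{t_1}\le C$, so $h_m(x_{t_1})\ge-C$ by (8). For all $t\ge t_1$, monotonicity of $\eta_t$ and Lemma 1(i) give $\lambda_{t,m}>0$. Then (9) yields
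$$h_m(x_{t+1})-h_m(x_t)\ge\alpha\langle vb_m-g_t,g_t\rangle\ge\alpha v^2(s_m-C\sqrt{\eta_t}-\eta_t).$$
Summing proves the lower bound when $T\ge t_1$. Otherwise $\theta\le C$, and the bound follows from $f_m\ge0$. The last claim follows from Lemma 1(ii). ∎

## Appendix C: Proofs for SZMOD

**Proof of Theorem 1(b).** Fix a large constant $K$. Let $\tau_0$ be the first time with $\|Px_t\|^2>K\theta$, capped at $T$. The $\mathcal O$-constants below may depend on $K$. For $t<\tau_0$,
$$\|\hat G_z(x_t)\|=\mathcal O(\sqrt\theta),\qquad\|\lambda_{t+1}-\lambda_t\|=\mathcal O(\gamma\theta).$$

Call a sequence *negligible* if, before $\tau_0$, it is a martingale difference of size $\mathcal O(\alpha\theta)$ plus a remainder of size $\mathcal O(\alpha\gamma\theta^2)$. By Doob's inequality and $\alpha\le\gamma$, its largest absolute partial sum up to $\tau_0$ has expectation $\mathcal O(\zeta+\zeta^2)\to0$.

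Expand $h_m$, and replace $\lambda_{t+1}$ by $\lambda_t$ in the $x$-update. This gives
$$h_m(x_{t+1})-h_m(x_t)=-\alpha\langle\hat\nabla f_m(x_t)-vb_m,g_t\rangle+\text{negligible}.\tag{10}$$
Nonexpansiveness of the projection and independence of $z_1,z_2$ give
$$\frac\alpha{2\gamma}\big(\|\lambda_{t+1}-e_m\|^2-\|\lambda_t-e_m\|^2\big)\le-\alpha\langle g_t-\hat\nabla f_m(x_t),g_t\rangle+\text{negligible}.$$
The two main terms add up to $\alpha(\langle vb_m-Qg_t,Qg_t\rangle-\|Pg_t\|^2)$. Since $\frac\alpha{2\gamma}\|\lambda_0-e_m\|^2\le1$, inequality (7) holds for all $t\le\tau_0$ on an event $\mathcal E$ whose probability tends to one.

The constant $C$ in (8) does not depend on $K$. Choosing $K>2C$ forces $\tau_0=T$ on $\mathcal E$. The second bound in (8) completes the proof. ∎

**Proof of Theorem 3.** We keep $K$, $\tau_0$ and $\mathcal E$ from the preceding proof.

*Step 1: the excess becomes small early.* Let $\tau_1$ be the first time with $\eta_t\le\theta^{-1/8}$, capped at $\tau_0$. On $\mathcal E$, apply (8) at $t=\lceil T/\sqrt\theta\rceil$. The average excess before that time is $\mathcal O(\theta^{-1/4})$. Hence, for large $\theta$, on $\mathcal E$,
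$$\tau_1\le T/\sqrt\theta,\qquad\eta_{\tau_1}\le\theta^{-1/8},\qquad\|Px_{\tau_1}\|^2=\mathcal O(\sqrt\theta).\tag{11}$$

*Step 2: the weights stay positive.* Let $\tau_2$ be the first $t\ge\tau_1$ with $\eta_t>\bar\eta$, capped at $\tau_0$. For $\tau_1\le t<\tau_2$, Lemma 1 and Assumption 1 give
$$\min_m\lambda_{t,m}\ge cv/\sqrt\theta,\qquad\|\hat G_z(x_t)\lambda_t\|\le Cv.$$
The unprojected weight step has norm $\mathcal O(\gamma\sqrt\theta v)$. This is $o(v/\sqrt\theta)$, because $\gamma\theta\to0$. Therefore no nonnegativity constraint is active, and
$$\lambda_{t+1}-\lambda_t=-\gamma\Pi_0\hat G_{z_1}^\top\hat G_{z_2}\lambda_t,\qquad\Pi_0=I-\mathbf1\mathbf1^\top/M.\tag{12}$$
Here and below, the gradient matrices are evaluated at $x_t$.

*Step 3: the excess stays small.* For the same $t$,
$$\begin{aligned}g_{t+1}-g_t&=\hat G(\lambda_{t+1}-\lambda_t)+A_{\lambda_{t+1}}(x_{t+1}-x_t)\\&=-\gamma\hat G\Pi_0\hat G_{z_1}^\top\hat G_{z_2}\lambda_t-\alpha A_{\lambda_t}\hat G_{z_3}\lambda_t+\mathcal O(\alpha\gamma\theta v).\end{aligned}$$
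This increment has norm $\mathcal O(\gamma\theta v)$. Its conditional mean is
$$-(\gamma\hat G\Pi_0\hat G^\top+\alpha A_{\lambda_t})g_t+\mathcal O(\alpha\gamma\theta v).$$
The matrix in parentheses is positive semidefinite, and $\|g_t\|=\mathcal O(v)$. Conditioning on the past therefore gives
$$\mathbb E_t[\eta_{t+1}]\le\eta_t+C\gamma^2\theta^2.$$
Thus $\eta_t+C\gamma^2\theta^2(T-t)$, started at $\tau_1$ and stopped at $\tau_2$, is a nonnegative supermartingale. For fixed $0<\epsilon\le\bar\eta$, the maximal inequality gives
$$\Pr\Big(\eta_{\tau_1}\le\theta^{-1/8},\ \max_{\tau_1\le t\le\tau_2}\eta_t>\epsilon\Big)\le\frac{\theta^{-1/8}+C\zeta^2}\epsilon\to0.$$
Together with (11), this shows that $\tau_2=T$ with probability tending to one, and that $\max_{\tau_1\le t\le T}\eta_t\to0$ in probability. Lemma 1 now gives $\lambda_T\to\lambda^\sharp$ and the $Cv^2$ bound.

*Step 4: the growth rate.* Put $w=e_m-\lambda^\sharp$ and
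$$H_t=\sum_kw_kh_k(x_t)-\frac\alpha\gamma\langle w,\lambda_t\rangle.$$
Since $\Pi_0w=w$, the terms $\alpha\langle\hat Gw,g_t\rangle$ from (10) and (12) cancel. For $\tau_1\le t<\tau_2$ we obtain
$$H_{t+1}-H_t=\alpha v^2\langle b_m-b^\sharp,B\lambda_t\rangle+\text{negligible}.$$
By Step 3 and (11), $H_T-H_{\tau_1}=s_m\theta+o_P(\theta)$. With probability tending to one, we also have $H_{\tau_1}=\mathcal O(\sqrt\theta)$ and
$$H_T=f_m(x_T)-F(x_T)\lambda^\sharp+\mathcal O(\sqrt\theta),\qquad F(x_T)\lambda^\sharp=\mathcal O(v^2).$$
Dividing by $\theta$ proves the theorem. ∎

**Proof of Proposition 2.** Since $\|\hat G\|^2\le4L\sum_mf_m+2v^2\|D\|_{\rm F}^2$, it suffices to show that $\gamma\|\hat G(x_t)\|^2>1$ infinitely often. Suppose not. Then $Px_t$ is bounded, since $\sum_mA_m$ is positive definite on $\mathcal R$.

Wherever $\gamma\|\hat G\|^2\le1$, the projected gradient step in $\lambda$ decreases $\|\hat G\lambda\|^2$ by at least $\|\lambda_{t+1}-\lambda_t\|^2/\gamma$. The $x$-step multiplies $\hat G\lambda_{t+1}$ by $I-\alpha A_{\lambda_{t+1}}$, which either fixes this vector or shortens it. Hence $\|g_t\|$ converges.

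The update of $(Px,\lambda)$ is continuous. Its set of limit points is therefore nonempty, compact and forward invariant, and $\|g\|$ is constant on it. Along an orbit in this set, $\lambda$ and $g$ must be constant. Since $Px$ moves by $-\alpha Pg$ at every step and stays bounded, $Pg=0$.

Then $\hat G^\top g=v^2B^\top B\lambda$, so $\lambda$ is fixed by projected gradient descent on $\|B\lambda\|^2$. Hence $\lambda\in\Lambda^\sharp$ and $\eta=0$. Lemma 1(i) gives every exposed task positive weight, a contradiction. ∎

## Appendix D: Generic and Gaussian Features

**Proof of Proposition 1.** A rational function that is not identically zero is nonzero almost everywhere. It therefore suffices to find one example for each required nonvanishing condition.

Take features of the form $e_j-e_{j'}$ on $nM$ disjoint pairs of coordinates. They are independent. Each $\delta_m$ is $1/(2n)$ times the indicator of task $m$'s coordinates, so it is orthogonal to all features. Thus $B=D$ has orthogonal columns of equal positive length. It follows that, almost everywhere, the features are independent, $B$ has full column rank, and $\lambda^\sharp$ is unique.

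For nonempty $J\subseteq[M]$, let $\lambda^J$ minimize $\|B\lambda\|$ on the affine hull of $\{e_k:k\in J\}$. It is a rational function of the features, and equals $\lambda^\sharp$ when $J$ is the support of $\lambda^\sharp$. Fix $m\notin J$ and one feature $a$ of task $m$. We show that the coefficient of $a$ in $PD\lambda^J$ is not identically zero.

In the example, $\lambda^J$ is uniform on $J$. Replace $a$ by $a+\epsilon e_j$, where $j$ is a coordinate of a task $k\in J$ and $\epsilon>0$ is small. Then $D\lambda^J$ has inner product $\epsilon\lambda_k^J/(2n)\ne0$ with the new feature, and zero with all others. The coefficient is this number times a diagonal entry of the inverse Gram matrix of the features, so it is nonzero.

A nonzero coefficient implies $PD\lambda^J\notin\mathcal R_{-m}$. There are finitely many pairs $(J,m)$, so the proposition follows. ∎

**Proof of Corollary 2.** The law of large numbers over coordinates gives
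$$\frac{\langle\delta_m,\delta_k\rangle}d\to\frac{\sigma_m^2\sigma_k^2}4\Big(1+\frac2n\mathbf 1_{m=k}\Big).$$
Each $\langle a_{z,k},\delta_m\rangle$ is a sum of $d$ i.i.d. symmetric variables with finite variance, so it is $\mathcal O_P(\sqrt d)$. The Gram matrix of the features, divided by $d$, has a positive definite limit. Hence $\|P\delta_m\|=\mathcal O_P(1)$, and $\langle b_m,b_k\rangle/d$ has the limit displayed above.

A vertex $e_k$ minimizes $\|B\lambda\|$ exactly when $\langle b_m-b_k,b_k\rangle\ge0$ for all $m$. In (a), the limiting inequalities are strict for $k=1$ and $m\ne1$. In (b), they fail at both vertices. ∎

## Appendix E: Proofs for Section 6

**Proof of Theorem 4.** Smoothness gives $\|\hat\nabla f_m-\nabla f_m\|\le Lv\sqrt d/2$. Using $\langle\hat\nabla f_m,g_t\rangle\ge\|g_t\|^2$,
$$f_m(x_{t+1})-f_m(x_t)\le-\alpha\Big(1-\frac{\alpha L}2\Big)\|g_t\|^2+\frac{\alpha Lv\sqrt d}2\|g_t\|\le\frac{\alpha v^2L^2d}{16(1-\alpha L/2)}.$$
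Summing gives the upper bound.

For the example, let $w=(2,-1,-1,0,\dots,0)/\sqrt6$ and $f_m(x)=\frac12x^\top A_mx$, where
$$A_1=L\Big(I-\frac{\mathbf1\mathbf1^\top}d\Big),\qquad A_2=\frac L2\Big(I-\frac{\mathbf1\mathbf1^\top}d-ww^\top\Big).$$
Both are positive semidefinite, so these are least-squares losses with zero labels. Their common kernel is spanned by $\mathbf1$, and
$$b_1=\frac{L(d-1)}{2d}\mathbf1,\qquad b_2=\frac{L(d-2)}{4d}\mathbf1.$$
Thus $\Lambda^\sharp=\{e_2\}$ and $s_1=L^2(d-2)/16$. Task 1 is exposed, because $w\perp\mathcal R_{-1}$ and $\langle P\delta_2,w\rangle=-\frac L4\sum_jw_j^3\ne0$. Apply Theorem 2. ∎

**Lemma 3** (Drift). *Fix a difference rule and let $\beta=\frac v2\sum_kc_k\rho_k^2$. Suppose a set $\Omega$ is invariant under $x\mapsto x-\epsilon\hat\nabla\varphi(x)$ for all $0<\epsilon\le3\alpha$, and $\|\hat\nabla\varphi\|\ge r>0$ on $\Omega$. Run full-batch SZMOD on (5) with $\alpha\le1$, $0<\gamma\le1/2$, $x_0\in\Omega$ and $u_0+\beta\le1$. Then $\lambda_t=(0,1)$ for all $t\ge(1/\gamma+2/\alpha)/r^2$, and $u_t\to-1-\beta$.*

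*Proof.* Put $\omega_t=\lambda_{t,1}-\lambda_{t,2}$ and $\bar u_t=u_t+\beta$. The $x$-update has step $\alpha(2+\omega_{t+1})\le3\alpha$, so $x_t\in\Omega$. The other updates are
$$\omega_{t+1}=\Pi_{[-1,1]}\big((1-2\gamma)\omega_t+2\gamma\bar u_t-2\gamma(2+\omega_t)\|\hat\nabla\varphi(x_t)\|^2\big),$$
$$\bar u_{t+1}=(1-\alpha)\bar u_t+\alpha\omega_{t+1}.$$
Let $\nu=r^2/(\frac1{2\gamma}+\frac1\alpha)$ and $\ell_t=\max\{-1,1-\nu t\}$. We claim that $\omega_t\le\ell_t$ and $\bar u_t\le\ell_t+\nu/\alpha$. This holds at $t=0$.

If it holds at $t$, the argument of the projection is at most $\ell_t+2\gamma\nu/\alpha-2\gamma r^2=\ell_t-\nu$. Hence $\omega_{t+1}\le\ell_{t+1}$, and
$$\bar u_{t+1}\le\ell_{t+1}+(1-\alpha)(\nu+\nu/\alpha)\le\ell_{t+1}+\nu/\alpha.$$
Thus $\omega_t=-1$ for $t\ge2/\nu$, and $\bar u_t\to-1$. ∎

**Proof of Theorem 5.** In each case we construct $\Omega$ with $r\ge cv^q$ and $\varphi=\mathcal O(v^2)$ on $\Omega$. Lemma 3 with $u_0=0$ then gives the result.

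(a) Let $\varphi(x)=\psi(x_1+2x_2)$, where $\psi(y)=y^2-y-1+\sin y+\cos y$. Then $\psi(0)=\psi'(0)=0$, $\psi''\in[2-\sqrt2,2+\sqrt2]$, and $|\psi^{(k)}(0)|=1$ for all $k\ge2$.

Let $\partial_v$ denote the one-dimensional rule. Near zero, Taylor's formula gives
$$\partial_v\psi=\psi'+\kappa v^q\psi^{(q+1)}+\mathcal O(v^{q+1}),\qquad\kappa\ne0.$$
We have $\hat\nabla\varphi=(\partial_v\psi,\,2\partial_{2v}\psi)$. By the intermediate value theorem, $\partial_v\psi+4\partial_{2v}\psi$ has a zero $y_v=\mathcal O(v)$. The line $\Omega=\{x_1+2x_2=y_v\}$ is therefore invariant. On it,
$$\langle(2,-1),\hat\nabla\varphi\rangle=2\kappa(1-2^q)\psi^{(q+1)}(0)\,v^q+\mathcal O(v^{q+1}),$$
so $r\ge cv^q$ for small $v$.

(b) First take $v=1$. Split $\mathbb R^{2p}$ into two blocks of size $p\ge2$. For block $i$, let $y_i$ be its sum divided by $\sqrt p$, and let $w_i$ be its deviation from its mean. These are orthogonal coordinates.

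Let $\Phi(y)=(1-\|y\|^2)y+(-y_2,y_1)$. Fix a smooth, compactly supported $k:\mathbb R^2\to\mathbb R^2$ equal to $y+\Phi(y)$ for $\|y\|\le2$. Fix a smooth $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[\frac12,\infty)$. Define
$$\varphi_1(x)=\tfrac12\|x-\tfrac12\mathbf1\|^2-\frac1{\sqrt p}\sum_{i=1}^2k_i\big(y-e_i/\sqrt p\big)\,\chi(\|w_i\|^2).$$
The second term has Hessian norm $\mathcal O(p^{-1/2})$, with an absolute constant. Fix $p$ so that this norm is at most $0.1$. The objectives (5) then satisfy the stated Hessian bounds.

Let $\Omega=\{w_1=w_2=0,\ 1\le\|y\|^2\le2\}$, and take $x\in\Omega$ and $j$ in block $i$. Adding $e_j$ changes $y$ by $e_i/\sqrt p$ and makes $\|w_i\|^2=1-1/p\ge\frac12$. Hence
$$\varphi_1(x+e_j)-\varphi_1(x)=x_j-k_i(y)/\sqrt p=-\Phi_i(y)/\sqrt p.$$
Thus $\|\hat\nabla\varphi_1\|=\|\Phi(y)\|\ge1$ on $\Omega$. A step of size $\epsilon$ preserves $w_1=w_2=0$ and maps $R=\|y\|^2$ to
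$$R\big[(1+\epsilon(1-R))^2+\epsilon^2\big].$$
For $\epsilon\le1/10$, this map is increasing on $[1,2]$, is at least $1$ at $R=1$, and is at most $2$ at $R=2$. So $\Omega$ is invariant.

For general $v$, take $\varphi(x)=v^2\varphi_1(x/v)$ and the set $v\Omega$. The Hessian bounds are unchanged, $\varphi=\mathcal O(v^2)$ on this set, and we may take $r=v$. ∎
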